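# Locally Private Adversarial Markov Decision Processes with Regret $\widetilde{\mathcal O}(HX^{3/2}\sqrt{AK}/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic Markov decision processes (MDPs) with unknown transitions and adversarial losses under $\varepsilon$-local differential privacy (LDP), for $\varepsilon\le1$. With $X$ states, $A$ actions, horizon $H$ and $K$ episodes, the best known regret bounds are $\widetilde{\mathcal O}(H^2X^4A\sqrt K/\varepsilon)$ for bandit feedback and $\widetilde{\mathcal O}(H^2X^2A\sqrt K/\varepsilon)$ for full information [Bai et al., 2024]. We give a polynomial-time algorithm that uses only bandit feedback and has expected regret $\widetilde{\mathcal O}(HX^{3/2}\sqrt{AK}/\varepsilon)$ for every $K$. This is within a factor $\widetilde{\mathcal O}(\sqrt X)$ of the lower bound. The algorithm runs mirror descent without flow constraints. It estimates visitation probabilities from holdout counters that remain accurate under adaptive reuse.

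## 1 INTRODUCTION

A reinforcement learning (RL) agent that serves people learns from their states, choices and ratings. *Local differential privacy* [Duchi et al., 2013, Garcelon et al., 2021] protects these data without trusting the agent: each user randomizes her trajectory before reporting it. Preferences also vary from user to user in ways that no fixed distribution need describe, which suggests treating the losses as adversarial.

Bai et al. [2024] combined these two requirements and proved that regret of order $\sqrt K/\varepsilon$ is attainable. Their bounds grow quickly with the size of the MDP, and they point out the resulting gap to the lower bound. One cause is that every transition probability has its own confidence interval, and the widths of these intervals are added. Independent privacy noise should partly cancel in such sums. Proving that it does is difficult, because the policy is computed from the same noise.

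We obtain this cancellation and improve both bounds in their LDP theorem [Bai et al., 2024, Theorem 5.8]. The paper makes three contributions.

1. We introduce *Private Potential-Shaped Mirror Descent* (Private-PSMD). It runs a separate mirror descent at each state and keeps no confidence set of transitions. A potential with two possible values per state replaces the flow constraints.

2. We design a *Holdout Privatizer*, which reports three independently perturbed copies of one transition. The agent uses the first copy freely and reads the other two only through Gaussian noise. This keeps the estimates from those two copies accurate at every state.

3. We prove expected regret $\widetilde{\mathcal O}(HX^{3/2}\sqrt{AK}/\varepsilon)$, with no additional terms. The gain is a factor $HX^{5/2}\sqrt A$ for bandit feedback and $H\sqrt{XA}$ for full information. A factor $\sqrt X$ to the lower bound remains open.

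Table 1 compares the bounds. Proofs not given in the main text are in the appendix.

| Feedback | Bai et al. [2024] | Theorem 4.2 | Lower bound (Proposition 4.3) |
|---|---|---|---|
| Full-info | $H^2X^2A\sqrt K/\varepsilon$ | $HX^{3/2}\sqrt{AK}/\varepsilon$ | $HX\sqrt{AK}/\varepsilon$ |
| Bandit | $H^2X^4A\sqrt K/\varepsilon$ | $HX^{3/2}\sqrt{AK}/\varepsilon$ | $HX\sqrt{AK}/\varepsilon$ |

Table 1: Expected regret under $\varepsilon$-LDP for $\varepsilon\le1$, up to logarithms. The non-private term of Bai et al. is dominated in this range. The lower bound is shown for $K\ge X^2A/\varepsilon^2$.

### 1.1 RELATED WORK

For stochastic losses, tabular RL under LDP was studied by Garcelon et al. [2021], Chowdhury and Zhou [2022], and Qiao and Wang [2023]. For time-homogeneous MDPs with $S$ states, Richard [2026] proves the bounds $\widetilde{\mathcal O}(H^2S^2\sqrt{AK}/\varepsilon)$ and $\Omega(HS\sqrt{AK}/\varepsilon)$. We take two devices from that paper: the user receives a deterministic policy, and she reports a single random step. Our lower bound also adapts its construction. For adversarial losses, He [2026] treats linear MDPs with full information under the weaker requirement of joint privacy.

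Without privacy, mirror descent on occupancy measures goes back to Zimin and Neu [2013]. Jin et al. [2020] handle unknown transitions with bandit feedback, and Lee et al. [2020] use the log-barrier. Li and Tsuchiya [2026] and Zhang [2026] reach the minimax leading term $\widetilde{\mathcal O}(H\sqrt{XAK})$ by adding estimated temporal-difference corrections to the loss. Our correction has the same form, that of potential-based shaping [Ng et al., 1999]. However, our potential acts as a penalty and does not estimate a value function. It is close in spirit to the removal of constraints by Cutkosky and Orabona [2018].

Protecting a holdout by adding noise to its answers is an idea from adaptive data analysis [Dwork et al., 2015, Russo and Zou, 2015, Wang et al., 2016]. We apply it separately to each row or column of a noisy transition matrix.

## 2 PRELIMINARY

### 2.1 ADVERSARIAL MDPS

We use the loop-free model of Bai et al. [2024]. The $X$ states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H=\{x_H\}$ of sizes $X_h$, and there are $A\ge2$ actions. For $x\in\mathcal X_h$, the unknown distribution $P(\cdot|x,a)$ is supported on $\mathcal X_{h+1}$. An oblivious adversary fixes losses $\ell_1,\dots,\ell_K$ with values in $[0,1]$.

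Sums over $x$ exclude $x_H$. For a function $f$ on states, $f_{[h]}$ is its restriction to $\mathcal X_h$, viewed as a row vector, and $Pf(x,a)=\sum_yP(y|x,a)f(y)$. We write $\iota=XAK$. The notation $\mathcal O(\cdot)$ hides only absolute constants.

#### 2.1.1 Occupancy Measures

Let $q^\pi(x)$ be the probability that policy $\pi$ visits $x$, and let $q^\pi(x,a)=q^\pi(x)\pi(a|x)$. If $V(x_H)=0$, telescoping along a trajectory gives

$$\sum_{x,a}q^\pi(x,a)\big(PV(x,a)-V(x)\big)=-V(x_0).\tag{2.1}$$

Let $\pi_k$ be the policy of episode $k$, write $q_k=q^{\pi_k}$, and let $q^*$ minimize $\sum_k\langle q^\pi,\ell_k\rangle$. The regret is

$$\mathcal R_K=\sum_{k=1}^K\langle q_k-q^*,\ell_k\rangle .$$

Our agent implements $\pi_k$ by drawing $a_k(x)\sim\pi_k(\cdot|x)$ independently for all $x$ and sending the map $a_k$ to the user. No state is visited twice, so the trajectory has the law induced by $\pi_k$. We write $\mathbb E_k$ for expectation given everything that happened before these draws.

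### 2.2 DIFFERENTIAL PRIVACY IN ADVERSARIAL MDPS

A user's data consist of her trajectory and the losses she observes. These are the losses of the visited pairs under bandit feedback, and all of $\ell_k$ under full information. The agent sees only the output of a *Privatizer* applied to these data.

**Definition 2.1 (LDP)** *A Privatizer $\mathcal M$ is $\varepsilon$-LDP if $\mathbb P[\mathcal M(S)\in\mathcal B]\le e^\varepsilon\,\mathbb P[\mathcal M(S')\in\mathcal B]$ for all data $S,S'$ and all measurable $\mathcal B$.*

Throughout, $0<\varepsilon\le1$. A bandit algorithm also applies under full information, so we design only the former.

## 3 BANDIT SETTING

Private-PSMD keeps, for each state $x$, a weight vector $\mu_k(x,\cdot)$ in

$$\mathcal D=\Big\{\mu\in\mathbb R^A:\ \mu(a)\ge\tfrac1{AK},\ \textstyle\sum_a\mu(a)\le1\Big\}.$$

It starts from $\mu_1(x,a)=1/A$. With $\mu_k(x)=\sum_a\mu_k(x,a)$, it plays $\pi_k(a|x)=\mu_k(x,a)/\mu_k(x)$. The weights need not form an occupancy measure.

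Before episode $k$, the post-processing of Section 4.1.1 supplies a *predicted flow* $w_k(x)\in[0,2]$, with $w_k(x_0)=1$, which approximates $q_k(x)$. The algorithm defines the potential

$$V_k(x)=(H-h)\,\mathbb I\{w_k(x)\ge\mu_k(x)\},\qquad x\in\mathcal X_h.\tag{3.1}$$

Thus a state is penalized when its predicted flow is at least its weight.

The post-processing also computes, from past reports, a *lower flow* $\underline q_k(x)\in[0,w_k(x)]$ and a *next-state estimate* $U_k(x,a)\in[0,2H]$. After the episode it returns random variables satisfying

$$\mathbb E_k[\widetilde q_k(x)]=\underline q_k(x),\qquad \mathbb E_k[\widetilde u_k(x,a)]=U_k(x,a)-q_k(x)\big(1-\ell_k(x,a)\big).\tag{3.2}$$

The loss estimator and the update are

$$\widehat g_k(x,a)=\frac{\widetilde q_k(x)+\widetilde u_k(x,a)-w_k(x)V_k(x)}{\mu_k(x)},\tag{3.3}$$

$$\mu_{k+1}(x,\cdot)=\operatorname*{argmin}_{\mu\in\mathcal D}\ \langle\mu,\widehat g_k(x,\cdot)\rangle+\frac1\eta D_\psi\big(\mu\,\|\,\mu_k(x,\cdot)\big).\tag{3.4}$$

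Here $D_\psi$ is the Bregman divergence of $\psi(\mu)=-\sum_a\ln\mu(a)-A\ln\sum_a\mu(a)$. The second term of $\psi$ lets us tolerate $A$ times more variance in $\widetilde q_k(x)$, which is common to all actions.

We need two properties of these estimates. Section 4 establishes both.

**Assumption 3.1 (Private flows)** *With probability at least $1-\iota^{-10}$, for all $k,x,a$,*

$$\underline q_k(x)\le q_k(x),\qquad U_k(x,a)\le w_k(x)\,PV_k(x,a).$$

*Moreover, $\mathbb E[\mathrm{ERROR}]\le E$, where*

$$\mathrm{ERROR}=\sum_k\Big[\sum_x\big(q_k(x)-\underline q_k(x)\big)+\sum_{x\ne x_0}w_k(x)V_k(x)-\sum_{x,a}\pi_k(a|x)U_k(x,a)\Big].$$

**Assumption 3.2 (Noise level)** *For some $\sigma\ge H$ and all $k$,*

$$\mathbb E_k\Big[\frac1A\sum_x\widetilde q_k(x)^2+\sum_{x,a}\pi_k(a|x)^2\,\widetilde u_k(x,a)^2\Big]=\mathcal O(X\sigma^2).$$

*With probability at least $1-\iota^{-10}$, all the quantities $|\widetilde q_k(x)|/A$ and $\pi_k(a|x)|\widetilde u_k(x,a)|+2H$ are at most $\frac12\sigma\sqrt{K/A}$.*

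**Theorem 3.3** *Under Assumptions 3.1 and 3.2, Private-PSMD with $\eta=\sqrt{A/K}/\sigma$ satisfies*

$$\mathbb E[\mathcal R_K]\le E+\mathcal O\big(\sigma X\sqrt{AK}\,\ln\iota\big).$$

**Proof** Let $g_k=\mathbb E_k[\widehat g_k]$. Define the shaped loss $\bar\ell_k(x,a)=\ell_k(x,a)+PV_k(x,a)-V_k(x)$ and the comparator $\bar q=(1-\frac1K)q^*+\frac1K\mu_1$.

By (3.2) and (3.3), $\langle\mu_k,g_k\rangle$ equals $\langle q_k,\ell_k\rangle-V_k(x_0)$ minus the $k$-th summand of ERROR. By (2.1), $\langle q^*,\bar\ell_k\rangle=\langle q^*,\ell_k\rangle-V_k(x_0)$. Therefore

$$\mathcal R_K=\mathrm{ERROR}+\underbrace{\sum_k\big(\langle\bar q,g_k\rangle-\langle q^*,\bar\ell_k\rangle\big)}_{\mathrm{BIAS}}+\underbrace{\sum_k\langle\mu_k-\bar q,g_k\rangle}_{\mathrm{REG}}.$$

On the event of Assumption 3.1, $\underline q_k-q_k(1-\ell_k)\le\underline q_k\ell_k\le w_k\ell_k$. This gives the first inequality in

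$$g_k(x,a)\le\frac{w_k(x)}{\mu_k(x)}\,\bar\ell_k(x,a)\le\bar\ell_k(x,a).\tag{3.5}$$

The second follows from (3.1). For $x\in\mathcal X_h$ there are two cases.

- If $w_k(x)\ge\mu_k(x)$, the ratio is at least $1$ and $\bar\ell_k(x,a)\le1+(H-h-1)-(H-h)=0$.
- Otherwise the ratio is below $1$ and $V_k(x)=0$, so $\bar\ell_k(x,a)\ge0$.

Since $|\bar\ell_k|\le H$, on this event $\mathrm{BIAS}\le\sum_k\langle\bar q-q^*,\bar\ell_k\rangle\le2HX$. We always have $|g_k|\le4HK$, so the complementary event contributes $\mathcal O(1)$ in expectation. Appendix A shows that $\mathbb E[\mathrm{REG}]=\mathcal O(\sigma X\sqrt{AK}\ln\iota)$. ∎

## 4 PRIVACY AND REGRET GUARANTEES

Let $L=C_0\ln\iota$ for a sufficiently large absolute constant $C_0$, and set

$$b=\frac{10}\varepsilon,\qquad \gamma=bL^3\sqrt{\frac{XA}K},\qquad \sigma=6bL^2H\sqrt X,\qquad R=\gamma XK=bL^3X^{3/2}\sqrt{AK}.$$

For $0\le h<H$, set

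$$d_h=X_h+X_{h+1},\qquad p_h=\frac{d_h}{\sum_id_i},\qquad B_h=bL^2\sqrt{d_h},\qquad\lambda_h=\frac{64B_h^2}\gamma .$$

Note that $p_h\ge d_h/(2X)\ge1/X$. Our target is regret $\mathcal O(HR)$. If $\gamma X>1$, every algorithm has regret at most $HK\le HR$. We therefore assume $\gamma X\le1$ in the construction and its analysis.

### 4.1 ACHIEVING LDP USING THE HOLDOUT PRIVATIZER

User $k$ draws a layer $h_k\sim p$ independently of her data. Suppose her trajectory moves from $x\in\mathcal X_{h_k}$ to $y$ under action $a$. Let $e_x,e_y$ be the indicator column vectors of these states in their layers. She reports $h_k$ together with

$$Y_k^i=e_xe_y^\top+Z_k^i\quad(i=1,2,3),\qquad Y_k^4=e_x+Z_k^4,\qquad Y_k^5=\big(1-\ell_k(x,a)\big)e_x+Z_k^5 .$$

All entries of $Z_k^1,\dots,Z_k^5$ are independent Laplace variables of scale $b$. The mechanism is the same for every user.

#### 4.1.1 Post-processing steps

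**Cells and counters.** A *cell* is a triple $c=(x,a,j)$ with $j$ an integer. The current cell of $(x,a)$ in episode $k$ has $j=\lceil\log_2w_k(x)\rceil$. For every $x\in\mathcal X_{h_k}$, episode $k$ is *assigned* to the current cell of $(x,a_k(x))$.

Fix an episode and drop its index. For a cell $c=(x,a,j)$ with $x\in\mathcal X_h$, let $m(c)$ be the number of earlier episodes assigned to it. Let $C^i(c,y)$, for $i\le3$, and $C^4(c)$ be the sums of $Y^i(x,y)$ and $Y^4(x)$ over those episodes. Define

$$\bar m(c)=m(c)+d_h,\qquad N(c)=\lambda_h+\max\big\{C^4(c)+bL\sqrt{m(c)},\ 2^{j-2}m(c)\big\}.\tag{4.1}$$

In any formula involving a pair $(x,a)$, the letter $c$ denotes its current cell. For $x\in\mathcal X_h$ and $i=1,2$, put

$$\widehat T_h^i(x,y)=\sum_a\pi(a|x)\frac{C^i(c,y)}{N(c)},\qquad\rho(x)=\sum_a\pi(a|x)\frac{\sqrt{\bar m(c)}}{N(c)},\qquad\tau(x)=\sum_a\pi(a|x)\frac{\lambda_h}{N(c)},$$

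$$\theta(x,a)=\frac{\pi(a|x)}{\bar m(c)},\qquad\Theta_h=\sum_{x\in\mathcal X_h}\sum_a\theta(x,a).$$

Here $\rho(x)$ measures the noise in row $x$ of $\widehat T^i_h$. For an $X_h\times X_{h+1}$ matrix $M$, let $\|M\|_\rho$ be the spectral norm of $\operatorname{diag}(\rho_{[h]})^{-1}M$.

**Predicted flow (first copy).** Set $w(x_0)=1$ and $\nu(x_0)=\gamma$, and process the layers in increasing order. The vector $w_{[h]}$ determines the current cells of layer $h$. Among nonnegative matrices whose row $x$ sums to at most $1-\tau(x)$, choose $\widetilde T_h$ to minimize $\|\widetilde T_h-\widehat T_h^1\|_\rho$ up to an additive $B_h$. Then set

$$w_{[h+1]}=w_{[h]}\widetilde T_h+\gamma\mathbf 1,\qquad\nu_{[h+1]}=\nu_{[h]}\widetilde T_h+\gamma\mathbf 1.\tag{4.2}$$

The vector $\nu$ records where errors made in earlier layers can accumulate. By construction,

$$\gamma\le\nu\le w,\qquad\|\nu_{[h]}\|_1\le\gamma X,\qquad\|w_{[h]}\|_1\le2.\tag{4.3}$$

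**Lower flow (second copy).** Set $\underline q(x_0)=1$ and $\beta_h=5bL\sqrt{\Theta_h}$. For $y\in\mathcal X_{h+1}$, let

$$\underline q(y)=\operatorname{clip}_{[0,w(y)]}\Big(\big(\underline q_{[h]}\widehat T_h^2\big)(y)-\beta_h\Big).\tag{4.4}$$

**Next-state estimate (third copy).** For $x\in\mathcal X_h$, set $\beta'(x,a)=5bLH\sqrt{d_h/\bar m(c)}$ and

$$U(x,a)=\operatorname{clip}_{[0,2H]}\Big(\frac{w(x)}{N(c)}\sum_yC^3(c,y)V(y)-\beta'(x,a)\Big).\tag{4.5}$$

**Noisy answers.** With fresh independent standard Gaussians $\zeta(x)$ and $\zeta'(x,a)$, set

$$\widetilde q(x)=\underline q(x)+\sigma\sqrt{\frac{A\nu(x)}{H\gamma}}\,\zeta(x),\qquad\widetilde U(x,a)=U(x,a)+\frac{\sigma\,\zeta'(x,a)}{\sqrt{\pi(a|x)}},\tag{4.6}$$

$$\widetilde u(x,a)=\widetilde U(x,a)-\frac{\mathbb I\{h_k=h,\ a_k(x)=a\}}{p_h\,\pi(a|x)}\,Y_k^5(x),\qquad x\in\mathcal X_h .$$

These variables satisfy (3.2). The second and third copies affect future policies only through (4.6).

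**Lemma 4.1** *The Holdout Privatizer is $\varepsilon$-LDP. With the post-processing above, Assumption 3.1 holds with $E=\mathcal O(HR)$, and Assumption 3.2 holds with $\sigma=6bL^2H\sqrt X$.*

Appendix B proves the lemma. Together with Theorem 3.3 it gives our main result.

**Theorem 4.2 (Regret under LDP)** *For every $\varepsilon\in(0,1]$, every $K$, every loop-free MDP and every oblivious loss sequence, Private-PSMD with the Holdout Privatizer is $\varepsilon$-LDP and satisfies*

$$\mathbb E[\mathcal R_K]\le\mathcal O\left(\frac{HX^{3/2}\sqrt{AK}}\varepsilon\,\ln^3(XAK)\right).$$

*This holds under both bandit and full-information feedback.*

Each episode requires $H$ spectral-norm minimizations, which are semidefinite programs, and one convex problem in $A$ variables per state. The running time is therefore polynomial.

### 4.2 FURTHER DISCUSSIONS

The next statement transfers the lower bound of Richard [2026] to the loop-free model. Appendix C gives a short proof that also covers full information.

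**Proposition 4.3** *Let $H\ge3$, $X\ge4H$ and $\varepsilon\le1$. Every agent using $\varepsilon$-LDP Privatizers, even ones chosen from past reports, has expected regret $\Omega\big(H\min\{K,X\sqrt{AK}/\varepsilon\}\big)$ on some loop-free MDP with a fixed, known loss function.*

**Remark 4.4** *A stochastic time-homogeneous MDP with $S$ states and a fixed initial distribution unrolls into a loop-free MDP with $X=HS+2$. Theorem 4.2 then gives $\widetilde{\mathcal O}(H^{5/2}S^{3/2}\sqrt{AK}/\varepsilon)$. For $S>H$ this improves, up to logarithms, on the bound $\widetilde{\mathcal O}(H^2S^2\sqrt{AK}/\varepsilon)$ of Richard [2026]. That bound also allows changing initial distributions, which ours does not.*

**Remark 4.5** *The Gaussian noise in (4.6) plays no role in privacy. It limits how far the policy and the potential can adapt to the holdouts. Making (4.4) and (4.5) valid for all policies and potentials at once would widen them by a factor of order $\sqrt{d_h}$.*

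## 5 CONCLUSION AND FUTURE WORK

We reduced the regret of locally private adversarial MDPs with bandit feedback from $\widetilde{\mathcal O}(H^2X^4A\sqrt K/\varepsilon)$ to $\widetilde{\mathcal O}(HX^{3/2}\sqrt{AK}/\varepsilon)$. We have not determined the minimax rate: the exponent of $X$ lies between $1$ and $3/2$. Our extra $\sqrt X$ comes from estimating whole transition matrices, and Privatizers that adapt to the current policy might avoid it. High-probability bounds and sharp rates for $\varepsilon>1$ are also left open.

## A OMITTED DETAILS FOR THE ANALYSIS

We bound REG. Let $\phi(z)=z-1-\ln z$. Then

$$D_\psi(\mu'\|\mu)=\sum_a\phi\Big(\frac{\mu'(a)}{\mu(a)}\Big)+A\,\phi\Big(\frac{\|\mu'\|_1}{\|\mu\|_1}\Big).$$

For each $x$ we have $\bar q(x,\cdot)\in\mathcal D$ and $D_\psi(\bar q(x,\cdot)\|\mu_1(x,\cdot))\le2A\ln K$. The optimality condition for (3.4) and the three-point identity give

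$$\sum_k\langle\mu_k-\bar q,\widehat g_k\rangle\le\frac{2XA\ln K}\eta+\sum_kS_k,$$

where $S_k=\langle\mu_k-\mu_{k+1},\widehat g_k\rangle-\frac1\eta\sum_xD_\psi(\mu_{k+1}(x,\cdot)\|\mu_k(x,\cdot))$. The left side has expectation $\mathbb E[\mathrm{REG}]$.

Put $G_k(x,a)=\pi_k(a|x)\big(\widetilde u_k(x,a)-w_k(x)V_k(x)\big)$. Then

$$\langle\mu_k-\mu_{k+1},\widehat g_k\rangle=\sum_x\Big(1-\frac{\mu_{k+1}(x)}{\mu_k(x)}\Big)\widetilde q_k(x)+\sum_{x,a}\Big(1-\frac{\mu_{k+1}(x,a)}{\mu_k(x,a)}\Big)G_k(x,a).$$

For $t>0$ and $t|G|\le\frac12$,

$$\sup_{z>0}\Big[(1-z)G-\frac{\phi(z)}t\Big]=\frac{tG-\ln(1+tG)}t\le tG^2 .$$

On the event of Assumption 3.2, apply this with $t=\eta/A$ to the first sum and with $t=\eta$ to the second. We obtain

$$S_k\le\eta\Big(\frac1A\sum_x\widetilde q_k(x)^2+\sum_{x,a}G_k(x,a)^2\Big).$$

The right side has expectation $\mathcal O(\eta X\sigma^2)$, since $w_kV_k\le2H\le2\sigma$.

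Off that event, use $S_k\le\|\widehat g_k\|_1\le AK(\|\widetilde q_k\|_1+\|G_k\|_1)$. The sum of these bounds over $k$ has $L^2$ norm $\mathcal O(\iota^2\sigma)$. By Cauchy–Schwarz it contributes $\mathcal O(\sigma)$. Hence

$$\mathbb E[\mathrm{REG}]\le\frac{2XA\ln K}\eta+\mathcal O(\eta KX\sigma^2+\sigma)=\mathcal O\big(\sigma X\sqrt{AK}\ln\iota\big).\qquad∎$$

## B MISSING DETAILS FOR SECTION 4

This appendix proves Lemma 4.1.

### B.1 PRIVACY GUARANTEE AND NOISE LEVEL

The layer $h_k$ is independent of the data. Given $h_k$, each of the five unperturbed arrays has entrywise $\ell_1$ norm at most $1$. Changing the data therefore moves their concatenation by at most $10$ in $\ell_1$. The density of the report changes by a factor of at most $e^{10/b}=e^\varepsilon$.

We next check Assumption 3.2. By (4.3), $\sum_x\nu(x)\le H\gamma X$, so

$$\frac1A\sum_x\mathbb E_k[\widetilde q(x)^2]\le4X+X\sigma^2 .$$

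Since $p_h\ge1/X$, for each $x$ we have

$$\sum_a\mathbb E_k\big[\pi(a|x)^2\widetilde u(x,a)^2\big]\le3\big(4H^2+\sigma^2+(1+2b^2)X\big)=\mathcal O(\sigma^2).$$

With probability at least $1-\iota^{-10}$, all Gaussians are at most $L$ and all entries of the $Z_k^5$ are at most $bL$ in absolute value. Then both $|\widetilde q|/A$ and $\pi|\widetilde u|+2H$ are at most $3\sigma L\sqrt X$. This is below $\frac12\sigma\sqrt{K/A}$, because $\gamma X\le1$ means $\sqrt{K/A}\ge bL^3X^{3/2}$.

The rest of the appendix proves Assumption 3.1.

### B.2 CONFIDENCE BOUNDS WITH PRIVACY

Among the earlier episodes assigned to $c=(x,a,j)$, let $n(c)$ count those that visited $x$. Let $n(c,y)$ count those that then moved to $y$. The agent does not observe these counts. Define

$$\kappa(c)=\frac{n(c)}{N(c)},\qquad T_h(x,y)=\sum_a\pi(a|x)\,\kappa(c)\,P(y|x,a).$$

The matrices $\widehat T_h^i$ estimate $T_h$, which is the true kernel of $\pi$ with a fraction $1-\kappa(c)$ of the flow removed.

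Since $K^{-1/2}\le w\le2$, the index $j$ takes at most $L/4$ values. We also have $1+\ln K\le L/4$ and $\Theta_h\le1$. From (4.1) and $\lambda_h\ge d_h$ we get $N(c)\ge w(x)\bar m(c)/4$. Jensen's inequality gives $\rho(x)^2\le\sum_a\pi(a|x)\bar m(c)/N(c)^2$. Consequently,

$$\frac{w(x)}{N(c)}\le\frac4{\bar m(c)},\qquad w(x)\rho(x)^2\le\frac{4\tau(x)}{\lambda_h},\qquad\sum_{x\in\mathcal X_h}w(x)^2\rho(x)^2\le16\,\Theta_h.\tag{B.1}$$

Let $Z$ be a vector of independent Laplace variables of scale $b$, and let $v\ne0$ be fixed. The moment generating function of $\langle v,Z\rangle$ at $1/(2b\|v\|_2)$ is at most $4/3$. Hence

$$\mathbb P\big[|\langle v,Z\rangle|>bL\|v\|_2\big]\le3e^{-L/2}.\tag{B.2}$$

Whether an episode is assigned to a cell of $x$ can be decided before its Laplace noise and the successor of $x$ are drawn. The law of the process is therefore unchanged if each cell has its own independent i.i.d. *stacks* of length $K$, drawn in advance:

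- a stack of noise rows for each of $Y^1,\dots,Y^4$, read once per assigned episode;
- a stack of successor states, read once per assigned episode that visits $x$.

We use this representation to bound the probabilities in (B.3)–(B.5) and in Appendix B.3.

**Lemma B.1** *With probability at least $1-\iota^{-11}$, the following hold for all episodes, layers, cells and pairs:*

$$|C^4(c)-n(c)|\le bL\sqrt{m(c)},\tag{B.3}$$

$$|n(c,y)-n(c)P(y|x,a)|\le\sqrt{Ln(c)P(y|x,a)}+L,\tag{B.4}$$

$$\|\widehat T_h^i-T_h\|_\rho\le B_h\qquad(i=1,2),\tag{B.5}$$

$$\sum_k\theta_k(x,a)\le\frac{2XL^2}{d_h}\quad(x\in\mathcal X_h),\qquad\sum_k\Theta_{k,h}\le2XAL^2.\tag{B.6}$$

**Proof** Apply (B.2) and Bernstein's inequality to every prefix of every stack. A union bound gives (B.3) and (B.4). It also shows that every coordinate of a sum of the first $m$ noise rows is at most $bL\sqrt m$ in absolute value. Squaring (B.4) and summing over $y$ gives

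$$\|n(c,\cdot)-n(c)P(\cdot|x,a)\|_2\le L\sqrt{2\bar m(c)}.\tag{B.7}$$

For (B.5), row $x$ of $\operatorname{diag}(\rho_{[h]})^{-1}(\widehat T_h^i-T_h)$ is a convex combination, over $a$, of the vectors

$$\frac{C^i(c,\cdot)-n(c,\cdot)}{\sqrt{\bar m(c)}}+\frac{n(c,\cdot)-n(c)P(\cdot|x,a)}{\sqrt{\bar m(c)}}.$$

By convexity of the norm, it suffices to bound the matrices formed by choosing one such vector per state. By (B.7), the second terms form a matrix of Frobenius norm at most $L\sqrt{2d_h}$.

For the first terms, fix one cell and one prefix length per state. There are at most $(ALK)^{d_h}$ choices. The resulting matrix has independent symmetric entries. Replace any entry exceeding $bL$ in absolute value by zero, which changes nothing on the event above, and call the result $M$. For unit vectors $u,v$, Hoeffding's inequality gives

$$\mathbb P\big[u^\top Mv>bL\sqrt{2Ld_h}\big]\le e^{-Ld_h}.$$

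There are $1/4$-nets of the two unit spheres with at most $9^{d_h}$ pairs $(u,v)$, and the spectral norm is at most twice the maximum over these pairs. So all these matrices have norm at most $2bL\sqrt{2Ld_h}$, except with probability $(9ALKe^{-L})^{d_h}$. The two contributions sum to at most $B_h$.

For (B.6), let $\chi_k=\mathbb I\{h_k=h,\ a_k(x)=a\}/\bar m_k(c)\in[0,1]$. Then $\mathbb E_k[\chi_k]=p_h\theta_k(x,a)$. Summing a harmonic series in each cell gives $\sum_k\chi_k\le L^2/16$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s\le k}(\frac12\mathbb E_s[\chi_s]-\chi_s)$ is a supermartingale. With probability at least $1-e^{-L}$,

$$p_h\sum_k\theta_k(x,a)\le L^2/8+2L\le L^2 .$$

This gives the first bound in (B.6), and summing over the layer gives the second. A final union bound completes the proof when $C_0$ is large. ∎

On this event $N(c)\ge n(c)+\lambda_h$. So $\kappa\le1$, and row $x$ of $T_h$ sums to at most $1-\tau(x)$. Thus $T_h$ is feasible in the program defining $\widetilde T_h$, which gives $\|\widetilde T_h-\widehat T_h^1\|_\rho\le2B_h$. By the triangle inequality,

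$$\|\widetilde T_h-T_h\|_\rho\le3B_h,\qquad\|\widehat T_h^2-\widetilde T_h\|_\rho\le4B_h.\tag{B.8}$$

### B.3 REUSING THE HOLDOUTS

The first lemma shows that a version of (B.2) survives a limited amount of adaptivity.

**Lemma B.2** *Let $Z$ be a vector of independent Laplace variables of scale $b$, independent of a random element $\Omega$. Suppose that, given $(\Omega,Z,O_1,\dots,O_{k-1})$, the vector $O_k$ has law $\mathcal N(M_k(Z),\Gamma_k)$. Assume that the map $M_k(\cdot)$, the matrix $\Gamma_k\succ0$ and a vector $v_k$ are determined by $(\Omega,O_1,\dots,O_{k-1})$. Put $\Lambda_k=\|\Gamma_k^{-1/2}(M_k(Z)-M_k(0))\|_2^2$. Then, for each $k$,*

$$\mathbb P\Big[|\langle v_k,Z\rangle|>bL\|v_k\|_2\ \text{ and }\ \sum_{s<k}\Lambda_s\le1\Big]\le3e^{-L/4}.$$

**Proof** Call the event $\mathcal B$. Let $\mathbb P^0$ be the law under which each $O_s$ has conditional mean $M_s(0)$ instead. Under $\mathbb P^0$, the vector $Z$ is independent of $v_k$, so $\mathbb P^0[\mathcal B]\le3e^{-L/2}$ by (B.2).

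Let $Q$ be the likelihood ratio $d\mathbb P/d\mathbb P^0$ of $(\Omega,Z,O_1,\dots,O_{k-1})$. Its $s$-th Gaussian factor has conditional second moment $e^{\Lambda_s}$ under $\mathbb P^0$. Hence $\mathbb E^0[Q^2\exp(-\sum_{s<k}\Lambda_s)]=1$, and so $\mathbb E^0[Q^2\mathbb I_{\mathcal B}]\le e$. Cauchy–Schwarz gives $\mathbb P[\mathcal B]\le\sqrt{e\,\mathbb P^0[\mathcal B]}\le3e^{-L/4}$. ∎

The second lemma shows that (4.4) does not amplify perturbations, even though $\widehat T_h^2$ may have negative entries.

**Lemma B.3** *On the event of Lemma B.1, every row vector $z$ on $\mathcal X_h$ satisfies*

$$\sum_{y\in\mathcal X_{h+1}}\frac{(z\widehat T_h^2)(y)^2}{\nu(y)}\le\sum_{x\in\mathcal X_h}\frac{z(x)^2}{\nu(x)}.$$

**Proof** Write $\widehat T_h^2=\widetilde T_h+(\widehat T_h^2-\widetilde T_h)$ and $\nu(y)=\sum_x\nu(x)\widetilde T_h(x,y)+\gamma$. By Cauchy–Schwarz,

$$\frac{(z\widehat T_h^2)(y)^2}{\nu(y)}\le\sum_x\widetilde T_h(x,y)\frac{z(x)^2}{\nu(x)}+\frac{\big(z(\widehat T_h^2-\widetilde T_h)\big)(y)^2}\gamma .$$

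Sum over $y$. The first part is at most $\sum_x(1-\tau(x))z(x)^2/\nu(x)$. By (B.8), (B.1) and $\nu\le w$, the second part is at most

$$\frac{16B_h^2}\gamma\sum_xz(x)^2\rho(x)^2\le\frac{64B_h^2}{\gamma\lambda_h}\sum_x\tau(x)\frac{z(x)^2}{\nu(x)}=\sum_x\tau(x)\frac{z(x)^2}{\nu(x)}.\qquad∎$$

**Lemma B.4** *There is an event $\mathcal G$ of probability at least $1-\iota^{-10}$ on which the conclusions of Lemma B.1 hold and, in every episode,*

$$\min\big\{w(y),\,(\underline q_{[h]}T_h)(y)-2\beta_h\big\}\le\underline q(y)\le(\underline q_{[h]}T_h)(y)\qquad(y\in\mathcal X_{h+1}),\tag{B.9}$$

$$0\le w(x)\kappa(c)PV(x,a)-U(x,a)\le2\beta'(x,a).\tag{B.10}$$

**Proof** *One column of the second copy.* Fix $y\in\mathcal X_{h+1}$. Let $Z$ consist of coordinate $y$ of all noise stacks for $Y^2$ in layer $h$. Let $O_k=\widetilde q_k$, and let $\Omega$ contain all other randomness except the Gaussians $\zeta$.

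The second copy enters the update only through $\widetilde q$. Hence $(\Omega,O_1,\dots,O_{k-1})$ determines $\pi,w,\nu,m,N$ in episode $k$. It also determines $\underline q_{[h]}$, whose computation uses only earlier layers. The Laplace part of $(\underline q_{[h]}\widehat T_h^2)(y)$ is therefore

$$\xi_k=\sum_{x\in\mathcal X_h}\sum_a\frac{\underline q(x)\pi(a|x)}{N(c)}\big(C^2(c,y)-n(c,y)\big)=\langle v_k,Z\rangle,$$

with $v_k$ as in Lemma B.2. Since $\underline q\le w$, (B.1) gives $\|v_k\|_2^2\le16\Theta_{k,h}$.

Here $M_k(Z)=\underline q_k$, and $M_k(0)$ is the output of the same recursion with $Z$ set to zero. Their difference $z$ vanishes on layers up to $h$. On layer $h+1$ it is supported on $y$, with $|z(y)|\le|\xi_k|$. For $i>h$, clipping is $1$-Lipschitz, so $|z_{[i+1]}|\le|z_{[i]}\widehat T_i^2|$ entrywise. On the event of Lemma B.1, Lemma B.3 then gives $\sum_{x\in\mathcal X_i}z(x)^2/\nu(x)\le\xi_k^2/\gamma$ in every layer. By (4.6),

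$$\Lambda_k=\frac{H\gamma}{A\sigma^2}\sum_x\frac{z(x)^2}{\nu(x)}\le\frac{H^2\xi_k^2}{A\sigma^2}.$$

On that event, suppose $k$ is the first episode with $|\xi_k|>4bL\sqrt{\Theta_{k,h}}$. Then (B.6) gives

$$\sum_{s<k}\Lambda_s\le\frac{H^2\cdot16b^2L^2\cdot2XAL^2}{A\sigma^2}=\frac{32}{36}<1 .$$

By Lemma B.2, the probability that the event of Lemma B.1 holds and such an episode exists is at most $3Ke^{-L/4}$.

The sampling error in $(\underline q_{[h]}(\widehat T_h^2-T_h))(y)$ is controlled by (B.4). Using $n\le N$, (B.1), (4.3) and Cauchy–Schwarz, it is at most

$$\sum_{x\in\mathcal X_h}\sum_a\frac{w(x)\pi(a|x)}{N(c)}\big(\sqrt{Ln(c)}+L\big)\le2\sqrt{2L\Theta_h}+4L\Theta_h\le bL\sqrt{\Theta_h}.$$

So the total error is at most $\beta_h$, and (4.4) gives (B.9).

*One pair in the third copy.* Fix $(x,a)$ with $x\in\mathcal X_h$. Let $Z$ consist of the noise stacks for $Y^3$ in all cells of this pair. Let $O_k=\widetilde U_k(x,a)$, and let $\Omega$ contain all other randomness except the Gaussians $\zeta'(x,a)$. As before, $(\Omega,O_1,\dots,O_{k-1})$ determines $\pi,w,V,m,N$. The Laplace part of (4.5) is

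$$\xi_k=\frac{w(x)}{N(c)}\sum_y\big(C^3(c,y)-n(c,y)\big)V(y)=\langle v_k,Z\rangle,\qquad\|v_k\|_2^2\le\frac{16H^2d_h}{\bar m(c)} .$$

Now $\Lambda_k\le\pi_k(a|x)\xi_k^2/\sigma^2$. If $k$ is the first episode with $|\xi_k|>4bLH\sqrt{d_h/\bar m(c)}$, then on the event of Lemma B.1,

$$\sum_{s<k}\Lambda_s\le\frac{16b^2L^2H^2d_h}{\sigma^2}\sum_s\theta_s(x,a)\le\frac{32}{36}<1.$$

Lemma B.2 again bounds the probability by $3Ke^{-L/4}$. By (B.1) and (B.7), the sampling error is at most $4\sqrt2\,LH\sqrt{d_h/\bar m(c)}$. So the total error is at most $\beta'(x,a)$. Since $w\kappa PV\in[0,2H]$, this gives (B.10).

A union bound over $y$ and $(x,a)$ finishes the proof. ∎

On $\mathcal G$ we have $\kappa\le1$, so $q_{[h]}T_h\le q_{[h+1]}$. Induction using (B.9) gives $\underline q\le q$, and (B.10) gives $U\le w\,PV$. This is the first part of Assumption 3.1.

### B.4 BOUNDING ERROR

For each episode, define the prediction error and the removed flow by

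$$F=\sum_{h<H}\|w_{[h+1]}-w_{[h]}T_h\|_1,\qquad D=\sum_{x,a}q(x,a)\big(1-\kappa(c)\big).$$

**Reduction to $D$.** We work on $\mathcal G$. By (B.9) and $\underline q\le\min\{q,w\}$,

$$\|\underline q_{[h+1]}\|_1\ge\|\underline q_{[h]}\|_1-\sum_{x\in\mathcal X_h}\sum_aq(x,a)(1-\kappa(c))-2d_h\beta_h-\|w_{[h+1]}-w_{[h]}T_h\|_1 .$$

Each layer of $q$ has mass one and $\underline q(x_0)=1$. Therefore

$$\sum_x\big(q(x)-\underline q(x)\big)\le H\Big(D+F+2\sum_hd_h\beta_h\Big).$$

By (B.10) and $0\le V\le H$,

$$\sum_{x\ne x_0}w(x)V(x)-\sum_{x,a}\pi(a|x)U(x,a)\le HF+2\sum_{x,a}\pi(a|x)\beta'(x,a).$$

By (4.2), (B.8) and (B.1),

$$F\le\gamma X+\sum_h\sqrt{d_h}\cdot3B_h\cdot4\sqrt{\Theta_h}=\gamma X+12bL^2\sum_hd_h\sqrt{\Theta_h}.$$

Finally, (B.6) and Cauchy–Schwarz give

$$\sum_k\sqrt{\Theta_{k,h}}\le L\sqrt{2XAK},\qquad\sum_k\sum_a\frac{\pi_k(a|x)}{\sqrt{\bar m_k(c)}}\le L\sqrt{\frac{2XAK}{d_h}}\quad(x\in\mathcal X_h).$$

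Since $\sum_hd_h\le2X$, we conclude that on $\mathcal G$,

$$\sum_kF_k=\mathcal O(R),\qquad\mathrm{ERROR}\le H\sum_kD_k+\mathcal O(HR).\tag{B.11}$$

We always have $\mathrm{ERROR}\le3H^2K$, so the complement of $\mathcal G$ contributes $\mathcal O(1)$. The next lemma therefore completes the proof of Lemma 4.1.

**Lemma B.5** $\mathbb E\big[\mathbb I_{\mathcal G}\sum_kD_k\big]=\mathcal O(R)$.

**Proof** For a cell $c=(x,a,j)$ in layer $h$, put

$$s=\lambda_h+2^{j-2}m,\qquad\alpha=(1-n/s)_+,\qquad r=\lambda_h+2bL\sqrt m .$$

On $\mathcal G$, (B.3) gives $\max\{s,n\}\le N\le\max\{s,n+r\}$. Since $r\ge1$,

$$\alpha\le1-\kappa\le\alpha+\frac r{n+1}.\tag{B.12}$$

Define

$$D'=\sum_{x,a}q(x,a)\alpha(c),\qquad D''=\sum_{x,a}\frac{q(x,a)\,r(c)}{n(c)+1},\qquad W=\sum_{x,a}w(x)\pi(a|x)\alpha(c).$$

Then $D\le D'+D''$ on $\mathcal G$.

*Step 1: two pathwise bounds for each cell.* Number the episodes assigned to $c$ by $i=1,2,\dots$, and let $\chi_i$ indicate a visit to $x$. Let $n_i,s_i,\alpha_i,r_i$ be the values just before the $i$-th such episode. Since $\sum_i\chi_i/(n_i+1)\le L$,

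$$\sum_i\frac{\chi_ir_i}{n_i+1}\le L\Big(\lambda_h+2bL\sqrt{m_{K+1}(c)}\Big).\tag{B.13}$$

Next consider $\Phi(s,n)=(s-n)_+^2/(2s)$. It is convex in $s$, with $\partial_s\Phi=\alpha-\alpha^2/2\le\alpha$. In the variable $n$, its derivative is $-\alpha$, which is $(1/s)$-Lipschitz, and $\Phi$ vanishes for $n\ge s$. If $n<s$ then $2s\ge n+1$. Hence

$$\Phi(s_i,n_{i+1})\le\Phi(s_i,n_i)-\alpha_i\chi_i+\frac{\chi_i}{n_i+1},\qquad\Phi(s_{i+1},n_{i+1})\le\Phi(s_i,n_{i+1})+2^{j-2}\alpha_{i+1}.$$

Add these inequalities, omitting the second one for the last assigned episode. As $\Phi\ge0$ and $\Phi(s_1,n_1)=\lambda_h/2$,

$$\sum_i\alpha_i\chi_i\le2^{j-2}\sum_i\alpha_i+\lambda_h+L.\tag{B.14}$$

*Step 2: expectations.* Given the past, an episode is assigned to the current cell of $(x,a)$ with probability $p_h\pi(a|x)$. It is assigned there and visits $x$ with probability $p_hq(x,a)$. For the current cell, $2^{j-2}\le w(x)/2$.

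There are at most $AL$ cells per state, and their final counts sum to $p_hK$ in expectation. Thus

$$\sum_c\frac{L\lambda_h}{p_h}\le\frac{128b^2L^6X^2A}\gamma=128R,\qquad\sum_c\frac{bL^2\,\mathbb E\sqrt{m_{K+1}(c)}}{p_h}\le bL^2X\sqrt{ALXK}\le R.$$

Divide (B.13) and (B.14) by $p_h$, sum over cells and take expectations. This gives

$$\mathbb E\sum_kD_k''=\mathcal O(R),\qquad\mathbb E\sum_kD_k'\le\frac12\,\mathbb E\sum_kW_k+\mathcal O(R).\tag{B.15}$$

*Step 3: bounding $W$.* We work on $\mathcal G$ and let $f=(w-q)_+$, so that $f(x_0)=0$. Since $q_{[h+1]}\ge q_{[h]}T_h$,

$$f_{[h+1]}\le f_{[h]}T_h+|w_{[h+1]}-w_{[h]}T_h| .$$

Also $\|f_{[h]}T_h\|_1=\|f_{[h]}\|_1-\sum_{x\in\mathcal X_h}\sum_af(x)\pi(a|x)(1-\kappa(c))$. Summing over layers gives

$$\sum_{x,a}f(x)\pi(a|x)(1-\kappa(c))\le F .$$

Using $w\le q+f$ and (B.12), we get $W\le D+F\le D'+D''+F$ on $\mathcal G$. We always have $W\le2H$. So (B.11) and (B.15) imply

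$$\mathbb E\sum_kW_k\le\mathbb E\sum_kD_k'+\mathcal O(R).$$

Substituting this into (B.15) gives $\mathbb E\sum_kD_k'=\mathcal O(R)$, and the lemma follows. ∎

## C LOWER BOUND

**Proof of Proposition 4.3** Let $\mathcal X_1$ have $S=X-2H+2\ge X/2$ states, reached uniformly from $x_0$. Layers $2,\dots,H-1$ form two deterministic chains. The bad chain has loss $1$ at every step, and all other losses are $0$. At $x\in\mathcal X_1$, one action $a^*(x)$ enters the good chain with probability $\frac12+\Delta$, and every other action does so with probability $\frac12$. Draw the $a^*(x)$ independently and uniformly, and take

$$\Delta=\min\Big\{\frac12,\ \frac S{10\varepsilon}\sqrt{\frac AK}\Big\}.$$

With $N_x(a)=\sum_k\pi_k(a|x)$, the regret equals $(H-2)\frac\Delta S\sum_{x\in\mathcal X_1}\big(K-N_x(a^*(x))\big)$.

Fix $x$ and the special actions of the other states. Let $\mathbb P_a$ be the law of the policies and reports when $a^*(x)=a$. Let $\mathbb P_0$ be their law when $x$ has no special action. Given $\pi_k$, the two laws of the user's data are at total variation distance $\pi_k(a|x)\Delta/S$.

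Theorem 1 of Duchi et al. [2013] states that an $\varepsilon$-LDP channel maps two laws at total variation distance $t$ to laws with KL divergence at most $4(e^\varepsilon-1)^2t^2$. For $\varepsilon\le1$ this is at most $12\varepsilon^2t^2$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{12\varepsilon^2\Delta^2}{S^2}\,\mathbb E_{\mathbb P_0}[N_x(a)].$$

Pinsker's and Jensen's inequalities give

$$\frac1A\sum_a\mathbb E_{\mathbb P_a}[N_x(a)]\le\frac KA+K\sqrt{\frac{6\varepsilon^2\Delta^2K}{S^2A}}\le\frac{3K}4 .$$

The average regret is therefore at least $(H-2)\Delta K/4=\Omega\big(H\min\{K,X\sqrt{AK}/\varepsilon\}\big)$. ∎
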